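\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{The shortest experiment for input-output identification of continuous-time linear time-periodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a continuous-time linear time-periodic system can be identified from one finite input-output record, and how long the record must be. The system is controllable and observable, with $n$ states, $m$ inputs and known period $T$. Its state is not measured. Its coefficients, and those of the competing models of order at most $n$, are only assumed integrable. We prove that some finite record determines the input-output map if and only if the system is observable on every time interval. The shortest duration over piecewise continuous inputs is then exactly $(n+m+1)T$, for any number of outputs, and a Brownian input attains it almost surely. This is one period more than is needed with full state measurement. Roughness of the input matters: for a piecewise smooth system with one output, every piecewise smooth input needs at least $nm+n+m$ periods. When the coefficients and the initial state have a known bound, output-error least squares over finitely many harmonics converges on the shortest Brownian record as the noise vanishes and the truncation order grows. The error bound is of H\"older type if the state and output matrices are piecewise analytic.
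\end{abstract}

\section{Introduction}

Rotors, switched power converters and machines running near a limit cycle are commonly described by linear differential equations with periodic coefficients \cite{BC}. To build such a linear time-periodic (LTP) model from measurements, one must first decide which input to apply and for how long to record.

For discrete-time linear time-invariant systems, persistency of excitation gives a sufficient length \cite{Willems}, and Camlibel, van Waarde and Rapisarda found the shortest experiment \cite{CWR}. Discrete-time LTP systems also have finitely many parameters, and subspace methods \cite{VY,Yin,Okajima} and a fundamental lemma \cite{Li} are available for them. In continuous time, there are excitation results for time-invariant systems \cite{Engeln} and generic identifiability theorems for analytic families with finitely many parameters \cite{Sontag,Boulle}.

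The unknowns of a continuous-time LTP system are functions, so these results do not apply to it. Frequency-domain methods such as \cite{Uyanik} retain finitely many harmonics. Vernerey, Riedinger, Iannelli and Daafouz \cite{VRID} posed the infinite-dimensional problem for bounded measurable coefficients and one trajectory, without assuming stability. Using the harmonic model of \cite{Blin}, they reduced it to linear least squares. Their method needs the whole state. It also assumes a rank condition at the chosen truncation order, and its coefficient error bound contains the inverse of a data matrix that changes with this order. To our knowledge, it was not known which systems of this generality are determined by a finite input-output record, nor by how long a record.

We answer both questions for controllable and observable systems with integrable coefficients, known period $T$, $n$ states, $m$ inputs and $q$ outputs. Inputs are piecewise continuous, and the system is compared with all $T$-periodic models of order at most $n$.
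\begin{itemize}
\item A finite experiment identifying the system exists if and only if the system is observable on every interval. The shortest duration is then $(n+m+1)T$. A Brownian input attains it almost surely and also reveals $n$ (Theorems~\ref{th:main} and~\ref{th:lower}). With full state measurement the shortest duration is $(n+m)T$.
\item If the system and the input are piecewise smooth, at least $n+m(\lceil n/q\rceil+1)$ periods are needed (Theorem~\ref{th:lower}).
\item Under a known bound on the coefficients and the initial state, identification from the shortest Brownian record is stable under noise and harmonic truncation, with constants independent of the truncation order (Theorem~\ref{th:noise} and Corollary~\ref{cor:ls}).
\end{itemize}

A count of unknowns would suggest a longer experiment. With one output, the input-output map involves $nm+n+m$ free functions on $[0,T]$, while our record contains only $n+m+1$ output functions on $[0,T]$. The explanation is that the state of any model is absolutely continuous and the input is not, so one identity between them splits into several. This principle comes from Norris's lemma \cite{Norris,HP}, in particular from the estimate of Hairer and Mattingly for Wiener polynomials with non-adapted Lipschitz coefficients \cite{HM}. We prove a variant with measurable weights, and combine it with a replacement for the observability matrix that needs no derivative of the coefficients.

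Section II introduces folded records, and Section III states the problem. Section IV contains the results and their proofs. Section V applies them to three examples.

{\bf Notations:} $|\cdot|$ is the Euclidean norm, the induced matrix norm, or the Lebesgue measure of a set. Intervals have positive length. AC means absolutely continuous. A piecewise continuous, smooth ($C^\infty$) or analytic function has finitely many pieces on bounded intervals, each of that regularity up to its endpoints. The norms $\|\cdot\|_{\Lip}$ and $\|\cdot\|_{1/3}$ are the supremum norm plus the Lipschitz or the $1/3$-H\"older constant. We write $\col$ for vertical stacking, $\row$ for the row space and $\dagger$ for the pseudo-inverse. For $v^1,\dots,v^d\in\R^K$, the exterior product $v^1\wedge\dots\wedge v^d\in\Lambda^d\R^K$ is the vector of their $d\times d$ minors. It vanishes exactly when they are dependent. Exterior products with a matrix are taken row by row. The constant $\kappa$ may change from line to line.

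\section{Preliminaries on folded records}

Consider the system $\Sigma$ given by
\begin{equation}
\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u, \label{ltp}
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, $y(t)\in\R^q$ and $n,m,q\ge1$. The coefficients are real, $T$-periodic and integrable on $[0,T]$. The \emph{input-output map} sends a piecewise continuous input on $[0,\infty)$ to the output obtained from $x(0)=0$. Outputs are compared almost everywhere (a.e.).

Let $\dot\Phi=A\Phi$, $\Phi(0)=Id$, and set
$$F:=\Phi(T),\qquad b:=\Phi^{-1}B,\qquad c:=C\Phi .$$
The eigenvalues of $F$ are the Floquet multipliers, and $\Phi(t+T)=\Phi(t)F$. Let $\mathcal B\subset\R^n$ be the space of vectors $\int_0^Tbv$, with $v$ smooth and compactly supported in $(0,T)$.

\begin{definition}
$\Sigma$ is \emph{controllable} if $F\mathcal B+\dots+F^n\mathcal B=\R^n$, that is, if every state can be reached from rest at time $nT$. It is \emph{observable} if no constant vector $e\ne0$ satisfies $ce=0$ a.e. on $[0,\infty)$. It is \emph{totally observable} if no $e\neq0$ satisfies $ce=0$ a.e. on an interval.
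\end{definition}

These notions are classical \cite{BC,SM}. Since $c(t+T)=c(t)F$, observability can be tested on $[T,\infty)$, and total observability on subintervals of $(0,T)$.

We fold $K$ periods of a trajectory onto $[0,T]$. For $k\ge0$ put
\begin{gather*}
Z_k(t):=\Phi(t)^{-1}x(t+kT),\\
U_k(t):=u(t+kT),\qquad Y_k(t):=y(t+kT).
\end{gather*}
Let $Z,U,Y$ be the matrices with these columns for $0\le k<K$. Then \eqref{ltp} becomes
\begin{equation}
\dot Z=bU,\quad Y=cZ+DU,\quad Z_{k+1}(0)=FZ_k(T). \label{fold}
\end{equation}
We denote the rows of $Z$ and $U$ by $z^i$ and $u^i$, and set
\begin{gather*}
W:=\col(Z,U),\\
\zz:=z^1\wedge\dots\wedge z^n,\qquad \uu:=u^1\wedge\dots\wedge u^m .
\end{gather*}
A tilde marks the same objects for another system driven by the same input.

\section{Problem formulation}

The following assumption holds throughout.

\begin{assumption}\label{as:min}
The period $T$ is known, and $\Sigma$ is controllable and observable.
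\end{assumption}

An \emph{experiment} consists of an initial state $x_0$ and a piecewise continuous input on $[0,t_f]$, with $t_f<\infty$. Only $(u,y)$ is recorded. A \emph{model of order $r$} is any system of the form \eqref{ltp} with $r\ge0$ states and integrable $T$-periodic coefficients. It \emph{explains} the record if, from some initial state, it produces the recorded output. We adapt the terminology of \cite{vW,CWR}.

\begin{definition}
An experiment is \emph{informative} if every model of order at most $n$ that explains its record has the input-output map of $\Sigma$.
\end{definition}

\begin{problem}\label{pb}
Characterize the systems that admit an informative experiment. For these systems, find the least duration $t_f$ and an input attaining it.
\end{problem}

The restriction on the order cannot be dropped (Remark~\ref{rem:limits}), but it can be enforced without knowing $n$ (Theorem~\ref{th:main}).

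A \emph{Brownian input} is a signal $u=\bar u+\rho w$, where $\bar u$ is deterministic and locally Lipschitz, $\rho>0$ is arbitrarily small, and $w$ is a standard Brownian motion in $\R^m$. The input is the continuous path itself, so \eqref{ltp} remains an ordinary differential equation. In almost sure statements, $\Sigma$ and $x_0$ are fixed and arbitrary. The models may depend on the path in any way.

\section{Main results}

We first prove two excitation properties of Brownian inputs. We then solve Problem~\ref{pb} by matching upper and lower bounds, and finally treat noise and truncation.

\subsection{Excitation by a Brownian input}

The first result is the variant of \cite{HM} announced above. Its proof uses the classical link between small occupation times and irregular paths \cite{GH}.

\begin{proposition}\label{pr:rough}
Let $w_1,\dots,w_\nu$ be independent standard Brownian motions, and let $f:[0,T]\to\R^d$ be deterministic, bounded and measurable. Almost surely, for every $R$ there is $\kappa$ with the following property. For all functions $g_\sigma:[0,T]\to\R^d$, $\sigma\subset\{1,\dots,\nu\}$, with $\|g_\sigma\|_{\Lip}\le R$, and all measurable $E\subset[0,T]$, the function
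$P:=\sum_\sigma(f\cdot g_\sigma)\prod_{i\in\sigma}w_i$
satisfies
\begin{equation}
\sum_\sigma\int_E|f\cdot g_\sigma|\le\kappa\Big(\int_E|P|\Big)^{9^{-\nu}}. \label{rough}
\end{equation}
\end{proposition}

\begin{proof}
Start with $\nu=1$ and write $P=f\cdot g_0+(f\cdot g_1)w$. Here we allow $f$ to be a jointly measurable process with bounded paths, independent of $w$.

For $h=2^{-j}$, divide $[0,T]$ into $\lceil T/h\rceil$ intervals $I$ of length at most $h$. For $a_0,a_1\in h\mathbb Z^d$ of norm at most $1/h$, let $O(I,a_0,a_1)$ be the measure of the set of $t\in I$ such that
$$f(t)\cdot a_1\ne0,\qquad \Big|w(t)+\frac{f(t)\cdot a_0}{f(t)\cdot a_1}\Big|\le h^{3/4}.$$
A Brownian increment over time $s$ has density at most $(2\pi s)^{-1/2}$. Conditioning on $f$ and using the Markov property at $k$ ordered times gives
$$\mathbb E\,O^k\le k!\Big(\int_0^h\frac{2h^{3/4}}{\sqrt{2\pi s}}\,ds\Big)^k\le k!\,(2h^{5/4})^k .$$
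Hence $\mathbb P(O>h^{9/8})\le k!\,2^kh^{k/8}$. There are at most $\kappa h^{-4d-1}$ triples $(I,a_0,a_1)$. Take $k=8(4d+2)$. By the Borel--Cantelli lemma, almost surely $O\le h^{9/8}$ for all triples and all small dyadic $h$.

Fix such a path and $R$. On each $I$, approximate $g_0,g_1$ within $\kappa h$ by grid points $a_0,a_1$. Suppose that $t\in I$ satisfies
\begin{equation}
|P(t)|\le h,\qquad |f(t)\cdot g_1(t)|\ge h^{1/8}. \label{badt}
\end{equation}
For $h$ below a threshold independent of $g_0,g_1$, we get $|f\cdot a_1|\ge h^{1/8}/2$ and
$$|w+(f\cdot a_0)/(f\cdot a_1)|\le\kappa h^{7/8}\le h^{3/4}$$
at $t$. So \eqref{badt} holds on a set of measure at most $\lceil T/h\rceil h^{9/8}$. The subset of $E$ where $|P|>h$ has measure at most $h^{-1}\int_E|P|$. Since $f\cdot g_1$ is bounded,
$$\int_E|f\cdot g_1|\le\kappa\Big(h^{1/8}+h^{-1}\int_E|P|\Big).$$
Choose $h$ comparable to $(\int_E|P|)^{8/9}$, or let $h\to0$ if this integral is zero. This bounds the left side by $\kappa(\int_E|P|)^{1/9}$ when $\int_E|P|$ is small. Otherwise that bound follows from boundedness. The bound for $f\cdot g_0=P-(f\cdot g_1)w$ follows.

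For $\nu>1$, write $P=P_0+P_1w_\nu$. Apply the case just proved, with weights formed by the products $f\prod_{i\in\sigma}w_i$, $\sigma\subset\{1,\dots,\nu-1\}$. These are independent of $w_\nu$. Then apply the induction hypothesis to $P_0$ and $P_1$.
\end{proof}

\begin{corollary}\label{cor:wedge}
Let $u$ be a Brownian input. Let $\mathcal F$ be a countable set of deterministic measurable real functions on $[0,T]$. Almost surely, the following holds for all $K,d$ with $d+m\le K$ and all $\psi:[0,T]\to\Lambda^d\R^K$.

(a) Suppose that each coordinate of $\psi$ is a finite sum $\sum f_ig_i$ with $f_i\in\mathcal F$ and $g_i$ AC. Then $\psi=0$ a.e. on the set where $\psi\wedge\uu=0$.

(b) If $\|\psi\|_{\Lip}\le R$ and $E$ is measurable, then
$$\int_E|\psi|\le\kappa\Big(\int_E|\psi\wedge\uu|\Big)^\beta,\qquad\beta:=9^{-mK},$$
where $\kappa$ does not depend on $\psi$ or $E$.
\end{corollary}

\begin{proof}
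The entry $U_{ik}$ is a Lipschitz function plus $\rho w_{ik}$, where the $w_{ik}(t):=w_i(t+kT)-w_i(kT)$ are $mK$ independent Brownian motions. Fix a set $\sigma$ of $d$ column indices, and choose distinct $k_1,\dots,k_m$ outside it. The coordinate of $\psi\wedge\uu$ indexed by $\sigma\cup\{k_1,\dots,k_m\}$ is a polynomial of degree at most one in each $w_{ik}$. The coefficient of $w_{1k_1}\cdots w_{mk_m}$ in it is $\pm\rho^m\psi_\sigma$. Proposition~\ref{pr:rough} with $f=1$ gives (b).

For (a), let $E_j$ be the set of $t$ where $\psi\wedge\uu=0$, $|f_i(t)|\le j$ and $|g_i(s)-g_i(t)|\le j|s-t|$ for all $s$ and $i$. The $g_i$ are bounded and differentiable a.e., so the $E_j$ cover almost all of $\{\psi\wedge\uu=0\}$. On $E_j$, each $g_i$ agrees with a Lipschitz function on $[0,T]$, and each $f_i$ agrees with its truncation at level $j$. There are only countably many finite lists of such truncations. Thus \eqref{rough} applies and gives $\psi=0$ a.e. on $E_j$.
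\end{proof}

The second property concerns the states visited at a given phase.

\begin{proposition}\label{pr:rank}
Let $u$ be a Brownian input.

(a) For each fixed $t\in[0,T]$, almost surely $Z_1(t),\dots,Z_n(t)$ form a basis of $\R^n$.

(b) Almost surely, $Z_1(t),\dots,Z_{n+1}(t)$ span $\R^n$ for every $t\in[0,T]$.
\end{proposition}

\begin{proof}
Choose a smooth matrix $\Psi$, compactly supported in $(0,T)$, such that $G(t):=\int_0^tb\Psi$ has range $\mathcal B$ at $t=T$. Fix a continuous input, and add $\Psi(t-kT)\theta_k$ to it during period $k$, for $0\le k\le n+1$. By \eqref{fold},
$$Z_k(t)=Z_k^0(t)+G(t)\theta_k+\sum_{j=1}^kF^jG(T)\theta_{k-j},$$
where $Z^0_k$ does not depend on $\theta=(\theta_k)$. Put $N=n$ in case (a) and $N=n+1$ in case (b). Call $\theta$ bad if $\lambda Z_k(t)=0$ for $1\le k\le N$, for some unit row vector $\lambda$ and some admissible $t$. We claim that the bad set is Lebesgue null.

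Let $\mathcal V_i$ be the annihilator of $F\mathcal B+\dots+F^{i-1}\mathcal B$. By controllability these sums increase strictly until they fill $\R^n$. Hence $\dim\mathcal V_i\le n+1-i$, and every $\lambda\neq0$ lies in $\mathcal V_i\setminus\mathcal V_{i+1}$ for some $1\le i\le n$. For such $\lambda$, consider the $N-i+1$ affine equations in $\theta$
\begin{equation}
\lambda Z_k(t)=0,\qquad i\le k\le N. \label{aff}
\end{equation}
The last block that occurs in equation $k$ is $\theta_k$ if $\lambda G(t)\ne0$, and $\theta_{k-i}$ otherwise. Their linear parts are therefore independent.

Use $s=t+\int_0^t|b|$ as time variable, so that $G$ and $Z_k^0$ are Lipschitz. In both cases $(\lambda,s)$ ranges over a manifold of dimension at most $N-i$. Where a given maximal minor of \eqref{aff} is nonzero, Cramer's rule expresses $N-i+1$ coordinates of $\theta$ as locally Lipschitz functions of $(\lambda,s)$ and of the other coordinates. The bad set is thus covered by countably many Lipschitz images of subsets of a space of lower dimension. This proves the claim.

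The inputs for which the conclusion fails form a closed set for the uniform norm. By Fubini's theorem, there is a deterministic $\theta$ for which the shifted Brownian input almost surely avoids this set. By the Cameron--Martin theorem, the shift preserves null sets.
\end{proof}

\subsection{Identification from $n+m+1$ periods}

For smooth systems, total observability is exploited by differentiating $c$ repeatedly \cite{SM}. Here $c$ is only measurable, and we differentiate a chain of projectors instead.

\begin{proposition}\label{pr:chain}
Let $\Sigma$ be totally observable. Every interval $J\subset(0,T)$ contains a compact interval $I$ with AC matrix functions $Q_1,\dots,Q_s=Id$ on $I$ such that, for every AC function $\mu:I\to\R^n$,
\begin{align}
c\mu=0\ \text{a.e.}&\ \Longrightarrow\ Q_1\mu=0,\label{ch1}\\
Q_j\mu=\dot Q_j\mu=0\ \text{a.e.}&\ \Longrightarrow\ Q_{j+1}\mu=0\quad(j<s).\label{ch2}
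\end{align}
\end{proposition}

\begin{proof}
Let $H$ be a measurable matrix function with $n$ columns on an interval. Consider all families of AC solutions of $H\mu=0$ a.e. that are defined on a common compact subinterval and are independent at each of its points. Choose a family of maximal size, possibly empty, on a subinterval $I'$. Let $Q(t)$ be the orthogonal projector whose kernel is its span. Then $Q$ is AC and $H(Id-Q)=0$ a.e. on $I'$. Every AC solution $\mu$ on a subinterval of $I'$ satisfies $Q\mu=0$, since otherwise it would enlarge the family on a smaller interval.

Apply this construction to $H=c$ on $J$ to get $Q_1$. Apply it to $H=\col(Q_j,\dot Q_j)$ to get $Q_{j+1}$ on a smaller interval. This gives \eqref{ch1} and \eqref{ch2} on all further subintervals. It also gives $\ker Q_{j+1}\subset\ker Q_j\subset\ker c$ a.e.

Suppose that $\ker Q_{j+1}$ and $\ker Q_j$ have the same positive dimension. Then $Q_{j+1}=Q_j=:Q$ on an interval, and $\dot Q(Id-Q)=0$ a.e. there. By symmetry, $\dot Q=Q\dot QQ$. Differentiating $Q^2=Q$ shows that $Q\dot QQ=0$. So $Q$ is constant, and a nonzero vector of its kernel contradicts total observability. The dimension of the kernel therefore decreases strictly until it is zero.
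\end{proof}

\begin{theorem}\label{th:main}
Let $\Sigma$ satisfy Assumption~\ref{as:min} and be totally observable. Fix $x_0$ and apply a Brownian input. Almost surely:

(a) For $r<n$, no model of order $r$ explains the first $r+m+1$ periods of the record.

(b) If a model of order $n$ explains the first $n+m+1$ periods, then there is a constant invertible matrix $S$ with $\tilde Z=SZ$ and, a.e. on $[0,T]$,
\begin{equation}
\tilde b=Sb,\quad\tilde cS=c,\quad\tilde D=D,\quad\tilde FS=SF. \label{equiv}
\end{equation}
The model is then obtained from $\Sigma$ by the $T$-periodic change of state $\tilde x=\tilde\Phi S\Phi^{-1}x$.

In particular, the experiment of duration $(n+m+1)T$ is informative, and $n$ is the least $r$ for which a model of order $r$ explains $r+m+1$ periods.
\end{theorem}

\begin{proof}
Fix a chain as in Proposition~\ref{pr:chain} for every $J$ with rational endpoints. Let $\mathcal F$ consist of the constant $1$, the entries of $c$, and the entries of all the $\dot Q_j$, extended by zero. This set is countable and deterministic. Fix a path for which Corollary~\ref{cor:wedge}, Proposition~\ref{pr:rank}(a) at $t=0$ and Proposition~\ref{pr:rank}(b) hold. Let a model of order $r\le n$ explain $K=r+m+1$ periods.

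\emph{Step 1: the inclusion}
\begin{equation}
\row Z(t)\subset\row\tilde Z(t) \label{incl}
\end{equation}
\emph{holds for a dense set of $t$.} In a given open interval, let $d\le r$ be the maximal rank of $\tilde Z$. On a subinterval $J$ with rational endpoints, some fixed $d$ rows of $\tilde Z$ form a basis of its row space. Let $\tilde\zz$ be their exterior product, with $\tilde\zz=1$ if $d=0$. Define
$$M:=Z\wedge\tilde\zz .$$
This is an AC matrix with $n$ rows, each in $\Lambda^{d+1}\R^K$. On $J$, \eqref{incl} is equivalent to $M(t)=0$.

By \eqref{fold}, the derivative of any row of $Z$ or $\tilde Z$ lies in $\row U$. Equality of the outputs gives $cZ=\tilde c\tilde Z+(\tilde D-D)U$. Hence
\begin{equation}
\dot M\wedge\uu=0,\qquad(cM)\wedge\uu=0\quad\text{a.e. on }J. \label{two}
\end{equation}
Since $d+1+m\le K$, Corollary~\ref{cor:wedge}(a) gives $cM=0$ a.e. on $J$.

Let $I\subset J$ be the interval of the chain. By \eqref{ch1}, applied to each column, $Q_1M=0$ on $I$. Suppose that $Q_jM=0$ on $I$. Differentiating and using \eqref{two}, we obtain
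$$(\dot Q_jM)\wedge\uu=-Q_j(\dot M\wedge\uu)=0\quad\text{a.e. on }I.$$
Corollary~\ref{cor:wedge}(a) gives $\dot Q_jM=0$ a.e. on $I$, and \eqref{ch2} gives $Q_{j+1}M=0$. As $Q_s=Id$, we conclude that $M=0$ on $I$.

\emph{Step 2: the order.} By \eqref{incl} and continuity of minors, $\rank Z(t)\le r$ for all $t$. If $r<n$, then $Z(0)$ contains the independent columns $Z_1(0),\dots,Z_{r+1}(0)$, because $K\ge r+2$. This contradiction proves (a).

\emph{Step 3: the change of state.} Let $r=n$. Since $K\ge n+2$, $Z(t)$ has rank $n$ for every $t$, and so $Z^\dagger$ is AC. The inclusion \eqref{incl} is now an equality on a dense set. By continuity, $\tilde Z=SZ$ on $[0,T]$ with $S:=\tilde ZZ^\dagger$. The matrix $S$ is AC, and invertible on that dense set. From \eqref{fold},
$$[-\dot S,\ \tilde b-Sb]\,W=0,\qquad[\tilde cS-c,\ \tilde D-D]\,W=0$$
a.e. Corollary~\ref{cor:wedge}(a) with $\psi=\zz$ shows that $W$ has full row rank a.e. Hence $S$ is constant and the first three identities of \eqref{equiv} hold.

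The last relation in \eqref{fold} gives $(\tilde FS-SF)Z_k(T)=0$ for $0\le k<n$. The vectors $Z_k(T)=F^{-1}Z_{k+1}(0)$ form a basis, so $\tilde FS=SF$. This makes $\tilde\Phi S\Phi^{-1}$ periodic. By \eqref{equiv}, multiplication by $S$ maps solutions of \eqref{fold} to those of the model and preserves outputs, for every input and every number of periods.

Finally, a model of order $r<n$ explaining $n+m+1$ periods would also explain the first $r+m+1$. So the experiment is informative.
\end{proof}

\subsection{Lower bounds}

To construct wrong models that explain a record, we modify $\Sigma$ on a small interval of phases. The next result detects when this changes the input-output map.

\begin{proposition}\label{pr:local}
Let $\Sigma$ be totally observable. Let a model of order $n$ have the same coefficients as $\Sigma$ at all phases outside $J=[t_1,t_2]\subset(0,T)$, and the same input-output map. Then, from any common state at $t_1$ and under any common input, the two systems reach the same state at $t_2$.
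\end{proposition}

\begin{proof}
Drive both systems from rest with the same input. Outside $J+T\mathbb Z$, the difference of their states is a free motion of $\Sigma$ with zero output, so it vanishes. By continuity the states agree at $t_1+nT$ and at $t_2+nT$. By controllability the state at $t_1+nT$ is arbitrary.
\end{proof}

\begin{theorem}\label{th:lower}
Let $\Sigma$ satisfy Assumption~\ref{as:min}.

(a) If $\Sigma$ is not totally observable, no experiment is informative.

(b) No experiment with $t_f<(n+m+1)T$ is informative. If $C$ is constant and has a nonzero kernel, this remains true when the models must have the true $C$ and $D$.

(c) Suppose that the coefficients and the input are piecewise smooth, and let $\ell=\lceil n/q\rceil$. If $t_f<(n+m(\ell+1))T$, the experiment is not informative.
\end{theorem}

\begin{proof}
We may prolong the input by zero, since a model that explains a longer record also explains a shorter one.

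For (a), assume $t_f=KT$. Let $e\ne0$ satisfy $ce=0$ a.e. on an interval $J\subset(0,T)$. Choose a nonzero smooth row vector $\gamma$, supported in $J$, with
\begin{equation}
\int_0^T\gamma U=0. \label{mom}
\end{equation}
This imposes only $K$ linear conditions. Replace $B$ by $B+\Phi e\gamma$ on $[0,T)$ and extend periodically. Then $\tilde Z=Z+e\int_0^t\gamma U$. The difference vanishes outside $J$ and is annihilated by $c$ on $J$, so the model explains the record. Now apply the input $\gamma^\top$ in the first period and zero afterwards. For $t\ge T$ the two outputs differ by $c(t)e\int_0^T|\gamma|^2$. By observability, this is not zero a.e.

For (b) and (c), we may now assume total observability. Let $N$ be the asserted number of periods, and assume $(N-1)T<t_f<NT$. Choose a compact interval
$$J=[t_1,t_2]\subset(t_f-(N-1)T,\ T).$$
The record visits these phases exactly $K=N-1$ times. We shrink $J$ freely. In particular, we take $U$ continuous on $J$, and in case (c) we take $U$ and the coefficients smooth on $J$. Below, $t_0$ is an interior point of $J$, and $\chi\ge0$ is smooth and supported in the interior of $J$, with $\chi(t_0)=1$.

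\emph{Proof of (c).} The matrix $\col(Z,U,\dots,U^{(\ell)})$ has $N$ rows and $N-1$ columns. The matrix $\col(c,\dots,c^{(\ell-2)})$ has $q(\ell-1)<n$ rows. On a subinterval where both have constant rank, there are smooth, nowhere zero vectors $(\lambda,\gamma_0,\dots,\gamma_\ell)$ and $e$ with
\begin{equation}
\lambda Z+\sum_{j=0}^\ell\gamma_jU^{(j)}=0,\qquad c^{(i)}e=0\quad(i\le\ell-2). \label{rel}
\end{equation}
Leibniz's rule gives $ce^{(i)}=0$ for $i\le\ell-2$. On $J$, all recorded periods satisfy $y=cz+Du$ and
\begin{equation}
\dot z=bu+\epsilon\chi e\Big(\lambda z+\sum_{j=0}^\ell\gamma_ju^{(j)}\Big) \label{pert}
\end{equation}
for every $\epsilon$.

To remove the derivatives of $u$, set $a:=\epsilon\chi e\lambda$, $h_\ell:=0$ and
$$h_{j-1}:=\epsilon\chi e\gamma_j+ah_j-\dot h_j,\qquad j=\ell,\dots,0.$$
By induction, the columns of $h_{\ell-1-i}$ are smooth combinations of $e,\dots,e^{(i)}$. Hence $ch_j=0$ for $j\ge1$. In the variable $\zeta:=z-\sum_{j=0}^{\ell-1}h_ju^{(j)}$, the equations become
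\begin{equation}
\dot\zeta=a\zeta+(b+h_{-1})u,\qquad y=c\zeta+(D+ch_0)u. \label{rival}
\end{equation}
All modifications vanish near the ends of $J$. With $\tilde x=\Phi\zeta$, \eqref{rival} therefore defines a periodic model of order $n$ that equals $\Sigma$ outside $J$ and explains the record.

Choose a trajectory $(z,v)$ of $\dot z=bv$ on $J$, with $v$ smooth, for which $\varrho:=\lambda z+\sum_j\gamma_jv^{(j)}$ is nonzero at $t_0$. This is possible because $z(t_0)$ and the $v^{(j)}(t_0)$ are free. Take $\chi$ so concentrated that $\int_J\chi e\varrho\ne0$. This integral is the derivative at $\epsilon=0$ of the final state of \eqref{pert}, for the input $v$ and the initial state $z(t_1)$. So the final state differs from that of $\Sigma$ for small $\epsilon\ne0$. By Proposition~\ref{pr:local}, the input-output maps differ.

\emph{Proof of (b).} Now $W$ is square. Suppose first that it is singular throughout $J$. On a subinterval it has a continuous, nowhere zero left null vector $(\lambda,\gamma_0)$. The preceding construction applies with $\ell=0$ and any constant $e\ne0$. It then needs no smoothness and leaves $C$ and $D$ unchanged.

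Otherwise, shrink $J$ so that $W$ is invertible on it. Put $X:=\Phi Z$, let $\phi$ be the first row of $U(t_0)$, and let $e\ne0$ be constant. For small $\epsilon\ne0$, define on $J$
$$\tilde X:=X+\epsilon\chi e\phi,\quad
\begin{bmatrix}\tilde A&\tilde B\\\tilde C&\tilde D\end{bmatrix}:=
\begin{bmatrix}\dot{\tilde X}\\Y\end{bmatrix}\begin{bmatrix}\tilde X\\U\end{bmatrix}^{-1},$$
and keep $\Sigma$ at the other phases. This model explains the record. If $Ce=0$, it has $\tilde C=C$ and $\tilde D=D$.

Choose $\xi\in\R^K$ with $X(t_0)\xi=0$ and $\phi\xi=1$. Start both systems at $X(t_1)\xi$, apply $U\xi$ until $t_0$, and apply zero afterwards. At $t_0$ their states are $0$ and $\epsilon e$. At $t_2$ the first is still zero and the second is not. Proposition~\ref{pr:local} concludes the proof.
\end{proof}

These bounds hold for each individual experiment, so they cover inputs designed online. If $\Sigma$ has bounded coefficients, as in \cite{VRID}, so do the wrong models. Theorems~\ref{th:main} and~\ref{th:lower} together solve Problem~\ref{pb}.

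\begin{corollary}\label{cor:short}
Under Assumption~\ref{as:min}, an informative experiment exists if and only if $\Sigma$ is totally observable. The least duration is then $(n+m+1)T$, for every initial state. If instead $\Sigma$ and all models have $C=Id$ and $D=0$, the least duration is $(n+m)T$.
\end{corollary}

\begin{proof}
Only the last claim remains. Take $K=n+m$ and a Brownian input. By Proposition~\ref{pr:rank}(a) and Fubini's theorem, almost surely $\zz\ne0$ a.e. By Corollary~\ref{cor:wedge}(a), $W$ is invertible a.e., so $\dot X=AX+BU$ determines $A$ and $B$. If $t_f<(n+m)T$, some interval of phases is visited fewer than $n+m$ times. There $W$ has a left null vector, and \eqref{rival} with $\ell=0$ gives a wrong model with the same $C$ and $D$.
\end{proof}

\begin{remark}\label{rem:limits}
Two features of Theorem~\ref{th:main} are unavoidable. Fix any input on $[0,KT]$, and take $\gamma\neq0$ as in \eqref{mom}, supported in a compact interval $J\subset(0,T)$.

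First, models of order $n+1$ must be excluded. Add a state $\dot\zeta=\gamma u$, $\zeta(0)=0$, and add $\zeta$ to an output at the phases outside $J$. The record is unchanged, but the input-output map changes.

Second, no single input works for all systems, so the exceptional null set must depend on $\Sigma$. Take $n=q=1$, $x_0=0$, $D=0$, and $A=a$, $B=e^{at}\gamma$, $C=e^{-at}$ on $[0,T)$. These systems are controllable and totally observable. They all give the same record, although their input-output maps depend on $a\in\R$.
\end{remark}

\subsection{Noise and harmonic truncation}

From now on $K=n+m+1$. Let $\mathcal M_R$ be the set of models of order $n$, each with an initial state, for which the $L^\infty$ norms of the four coefficients and the norm of the initial state are at most $R$. The \emph{misfit} of such a model is $\eta:=\|\tilde y-y\|_{L^1(0,KT)}$. For a constant matrix $S_0$, we measure the defect in \eqref{equiv} by
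\begin{align*}
\Delta:={}&\|\tilde cS_0-c\|_{L^1(0,T)}+\|\tilde D-D\|_{L^1(0,T)}\\
&+\max_{t\le T}\Big|\int_0^t(\tilde b-S_0b)\Big|+|\tilde FS_0-S_0F| .
\end{align*}
When $S_0$ and $S_0^{-1}$ are bounded, $\Delta$ controls predictions. Indeed, integration by parts in \eqref{fold} shows that the responses from rest to an input $v$ differ by at most $\kappa\|v\|_{\Lip}\Delta$ in $L^1$, on any fixed horizon. The coefficients of the characteristic polynomials of $\tilde F$ and $F$ differ by at most $\kappa\Delta$.

To obtain a rate we use a further assumption, which concerns only the true system.

\begin{assumption}\label{as:reg}
$A$ and $C$ are piecewise smooth, and $\mathcal O:=\col(c,\dot c,\dots,c^{(n-1)})$ satisfies $\int_0^T\det(\mathcal O^\top\mathcal O)^{-\tau}<\infty$ for some $\tau\in(0,1/2]$.
\end{assumption}

It holds for every totally observable system with piecewise analytic $A$ and $C$. On each closed piece the determinant is then analytic and not identically zero \cite{SM}, so it has finitely many zeros, each of finite order.

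\begin{theorem}\label{th:noise}
Under the hypotheses of Theorem~\ref{th:main}, suppose that $(\Sigma,x_0)\in\mathcal M_R$. Almost surely, there are $\eta_0,\kappa>0$ and a nondecreasing function $\varpi$, with $\varpi(\eta)\to0$ as $\eta\to0$, such that every model in $\mathcal M_R$ with misfit $\eta\le\eta_0$ admits an invertible $S_0$ with
$$|S_0|+|S_0^{-1}|\le\kappa,\qquad\Delta\le\varpi(\eta).$$
Under Assumption~\ref{as:reg}, one can take $\varpi(\eta)=\kappa\eta^\alpha$ with a deterministic $\alpha>0$.
\end{theorem}

\begin{proof}
Fix a $1/3$-H\"older path as in the proof of Theorem~\ref{th:main}. Constants may depend on this path, on $\Sigma$, on $x_0$ and on $R$, but not on the model. Put
\begin{gather*}
S:=\tilde ZZ^\dagger,\qquad S_0:=S(0),\\
\Xi:=\tilde Z-SZ=\tilde Z(Id-Z^\dagger Z).
\end{gather*}
The functions $Z,\tilde Z,S,\Xi$ have uniformly bounded Lipschitz norms. For any $g$ with bounded Lipschitz norm,
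\begin{equation}
\Big|\int_s^t\dot g\,V\Big|\le\kappa\|V\|_{1/3}\|g\|_\infty^{1/4}. \label{ibp}
\end{equation}
To see this, replace $V$ by a step function of mesh $h$. The integral is at most $\kappa\|V\|_{1/3}(h^{1/3}+\|g\|_\infty/h)$, and we take $h=\|g\|_\infty^{3/4}$.

\emph{Step 1: compactness.} Take a sequence in $\mathcal M_R$ with $\eta\to0$. Along a subsequence, the coefficients converge weak-$*$. By the Arzel\`a--Ascoli theorem, we may also assume that the states and fundamental matrices converge uniformly. We can then pass to the limit in the integral equations, and the outputs converge weakly. So the limit model explains the record. By Theorem~\ref{th:main}, the limit of $\tilde Z$ is $S_\infty Z$ with $S_\infty$ constant and invertible, and $S_0\to S_\infty$.

It follows that $\|\tilde Z-S_0Z\|_\infty$ and $\|\Xi\|_\infty$ tend to zero with $\eta$, uniformly on $\mathcal M_R$. For small $\eta$, $|S_0^{-1}|$ is bounded and the least singular value of $\tilde Z(t)$ is bounded below.

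\emph{Step 2: a bound on $\Delta$.} Let $\theta:=\eta+\|\Xi\|_\infty$, which we may assume is at most $1$. Put $G:=\det(WW^\top)=|\zz\wedge\uu|^2$. Since $|\zz|$ is bounded below, Corollary~\ref{cor:wedge}(b) with $E=\{G\le\delta\}$ gives
$$|\{G\le\delta\}|\le\kappa\delta^{\beta/2},\qquad0<\delta\le1.$$
Define $V:=W^\top\mathrm{adj}(WW^\top)/\max(G,\delta)$. Then $WV=\min(1,G/\delta)Id$ and $\|V\|_{1/3}\le\kappa\delta^{-2}$. The bounded matrices
$$H_1:=[-\dot S,\ \tilde b-Sb],\qquad H_2:=[\tilde cS-c,\ \tilde D-D]$$
satisfy $H_1W=\dot\Xi$ and $H_2W=\tilde Y-Y-\tilde c\,\Xi$. Multiplying by $V$ and using \eqref{ibp}, we obtain
$$\max_t\Big|\int_0^tH_1\Big|+\|H_2\|_{L^1}\le\kappa\big(\delta^{-2}\theta^{1/4}+\delta^{\beta/2}\big).$$
With $\delta=\theta^{1/16}$ (or $\delta\to0$ if $\theta=0$), the right side is at most $\kappa\theta^{\beta/32}$. This bounds $\|S-S_0\|_\infty$, hence also $\|\tilde Z-S_0Z\|_\infty$ and the first three terms of $\Delta$. By \eqref{fold} it bounds $(\tilde FS_0-S_0F)Z_k(T)$ for $0\le k<n$, and these $Z_k(T)$ form a basis. Therefore
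\begin{equation}
\Delta\le\kappa(\eta+\|\Xi\|_\infty)^{\beta/32}. \label{delta}
\end{equation}
Together with Step 1, this proves the first claim.

\emph{Step 3: the rate.} Let Assumption~\ref{as:reg} hold. Call a quantity \emph{small} if it is at most $\kappa\eta^\alpha$ for some deterministic $\alpha>0$. By \eqref{delta}, it suffices to show that $\|\Xi\|_\infty$ is small. We shall use the following fact. A function with bounded $1/3$-H\"older norm, whose integrals over all subintervals are uniformly small, is uniformly small. This follows by comparing its value with its mean over a short interval.

Let $\tilde\zz$ be the exterior product of all $n$ rows of $\tilde Z$, and let $M:=Z\wedge\tilde\zz$. On a piece where $c$ is smooth, the functions $\psi_j:=c^{(j)}M$, $0\le j<n$, have bounded Lipschitz norms. As in \eqref{two},
\begin{gather*}
\psi_0\wedge\uu=(Y-\tilde Y)\wedge\tilde\zz\wedge\uu,\\
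\psi_{j+1}\wedge\uu=\dot\psi_j\wedge\uu .
\end{gather*}
By the first identity and Corollary~\ref{cor:wedge}(b), $\psi_0$ is small in $L^1$, hence uniformly. Suppose that $\psi_j$ is uniformly small. By the second identity and \eqref{ibp}, all integrals of $\psi_{j+1}\wedge\uu$ are small, so this function is uniformly small. By Corollary~\ref{cor:wedge}(b), $\psi_{j+1}$ is small in $L^1$, hence uniformly.

Thus $\mathcal OM$ is uniformly small on each of the finitely many pieces. Since $\mathcal O$ and $M$ are bounded,
$$|M|\le\kappa|M|^{2\tau}\le\kappa|\mathcal OM|^{2\tau}\det(\mathcal O^\top\mathcal O)^{-\tau}.$$
So $M$ is small in $L^1$, hence uniformly.

Let $\Pi$ and $\tilde\Pi$ be the orthogonal projectors onto $\row Z$ and $\row\tilde Z$. The distance from $z^i$ to $\row\tilde Z$ is $|z^i\wedge\tilde\zz|/|\tilde\zz|$, and $|\tilde\zz|$ is bounded below by Step 1. Hence $\Pi(Id-\tilde\Pi)=Z^\dagger Z(Id-\tilde\Pi)$ is uniformly small. The two projectors have equal rank, so $\tilde\Pi(Id-\Pi)$ has the same norm. Therefore $\Xi=\tilde Z\tilde\Pi(Id-\Pi)$ is uniformly small.
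\end{proof}

We can now pass to finitely many unknown phasors. Let $\mathcal M_{R,p}\subset\mathcal M_R$ be the compact, finite-dimensional set of models whose coefficients are trigonometric polynomials of degree at most $p$. Let $e_p$ be the sum of the $L^2(0,T)$ distances from $A,B,C,D$ to their Fej\'er means of degree $p$. Then $e_p\to0$, and $e_p=O(p^{-1/2})$ for coefficients of bounded variation.

\begin{corollary}\label{cor:ls}
In the setting of Theorem~\ref{th:noise}, let the measured output satisfy $\|y^\varepsilon-y\|_{L^2(0,KT)}\le\varepsilon$. Almost surely, once $\varepsilon+e_p$ is small enough, every solution of
\begin{equation}
\min_{\mathcal M_{R,p}}\ \int_0^{KT}|\tilde y-y^\varepsilon|^2 \label{ls}
\end{equation}
satisfies $\Delta\le\varpi(\kappa(\varepsilon+e_p))$. Under Assumption~\ref{as:reg}, $\Delta\le\kappa(\varepsilon+e_p)^\alpha$. None of $\kappa$, $\varpi$ and $\alpha$ depends on $p$ or on the noise.
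\end{corollary}

\begin{proof}
Fej\'er means do not increase $L^\infty$ norms. Together with $x_0$, they therefore define an element of $\mathcal M_{R,p}$. By Gr\"onwall's inequality, its output is within $\kappa e_p$ of $y$ in $L^2$. Every minimizer thus satisfies $\|\tilde y-y\|_{L^2}\le2\varepsilon+\kappa e_p$, and Theorem~\ref{th:noise} applies.
\end{proof}

\begin{remark}
No relation between $p$ and $\varepsilon$ is required. An actuator that reproduces the Brownian path only up to $\varepsilon$ in $L^2$ changes $y$ by at most $\kappa\varepsilon$, so this case is also covered. We use $L^2$ approximation because the uniform convergence stated in \cite[Theorem~2]{VRID} cannot hold for coefficients with jumps. Problem \eqref{ls} is not convex, and we make no claim about the cost of solving it. The exponent $\alpha$ obtained here is very small and is not claimed to be optimal.
\end{remark}

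\section{Illustrative examples}

\subsection{An oscillator with a position sensor}
Consider
$$\ddot y+a_1(t)\dot y+a_0(t)y=g(t)u,$$
with integrable periodic coefficients and a row vector $g$ that is nonzero on a set of positive measure. A free motion with $y=0$ on an interval is zero, so the system is totally observable. If an adjoint solution $(\lambda_1,\lambda_2)$ annihilates $B$, then $\lambda_2=0$ on a set of positive measure. Almost everywhere on this set, $0=\dot\lambda_2=-\lambda_1$. The adjoint solution is therefore zero, and the system is controllable. The shortest experiment lasts $m+3$ periods. For smooth coefficients, any piecewise multisine input needs at least $3m+2$ periods.

\subsection{The infinite phasor-order example of \cite{VRID}}
The second example of \cite{VRID} has $n=2$, $m=1$, $T=1$ and $B=\col(b_{11},0)$, where $b_{11}$ is a nonzero trigonometric polynomial. Summing the series given there yields, for $|t|<1/2$,
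$$a_{21}(t)=-1-\sqrt2\,t-\frac{\sqrt2}{\pi}\log(2\cos\pi t).$$
This function is integrable and nonzero a.e. Suppose that only $y=x_2$ is measured. If $x_2=0$ on an interval, then $a_{21}x_1=0$ there, so the system is totally observable. If an adjoint solution annihilates $B$, then $\lambda_1=0$, hence $\lambda_2a_{21}=0$, so the system is controllable. Four periods of the noise-free signal $x_2$ under a Brownian input almost surely determine the system up to a periodic change of state, and no shorter record does. Theorem~\ref{th:noise} does not cover this example, because $a_{21}$ is unbounded.

\subsection{Periodically switched systems}
Let a controllable and observable system switch periodically among finitely many constant modes $(A_i,B_i,C_i,D_i)$, each active for a positive time. It is totally observable exactly when every pair $(C_i,A_i)$ is observable. If one mode is unobservable, no finite record identifies the system among all periodic models of its order. If all modes are observable, Corollary~\ref{cor:ls} gives $\Delta\le\kappa(\varepsilon+p^{-1/2})^\alpha$, without knowledge of the switching times. For $n=8$, $m=3$ and $q=1$, a Brownian input needs $12$ periods, whereas a piecewise smooth input needs at least $35$.

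\section{Conclusion}
A controllable and observable continuous-time LTP system with known period and integrable coefficients can be identified from a finite input-output record, among models of no higher order, exactly when it is totally observable. The shortest experiment then lasts $n+m+1$ periods, one more than with a measured state. A Brownian input attains this length almost surely, while piecewise smooth inputs in general cannot. Under a known bound on the coefficients and the initial state, the same record makes harmonic output-error least squares consistent. We have not determined the optimal noise exponent, an efficient algorithm for \eqref{ls}, or the shortest experiment when the period is unknown.

\end{document}
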